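# When Dependent Data Need More Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for kernel ridge regression (KRR) with random features (RFs) on τ-mixing data ask for no more features than in the independent case. We ask whether dependence that is harmless to exact KRR can still damage its RF approximation. For periodic Matérn kernels, including the Laplace kernel, it can. Suppose that the τ-mixing coefficients decay like $j^{-\gamma}$. Exact KRR keeps its i.i.d. rate whenever $\gamma>(d+1)/(2d)$. A fixed draw of Fourier features, however, contains a few very high frequencies at which the noise may have long memory. We determine the resulting worst-case error up to logarithms, with a lower bound that holds under every tuning of the ridge. The required number of features increases polynomially with the dependence, and adding features can increase the error. For $\gamma<(d+1)/(2d)$, a loss occurs even when the process is chosen before the features, and more features than observations may be needed.

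## 1. Introduction

Random features (Rahimi & Recht, 2007) replace a kernel by an average of $M$ rank-one kernels. For independent data, the resulting estimator (KRR-RF) matches the rate of exact KRR with $M$ well below the sample size $n$ (Rudi & Rosasco, 2017).

Wang, Bing, He & Wang (2024) extend this theory to τ-mixing data, assuming a sub-exponential tail for the squared gradient of a feature. Their sufficient number of features decreases as the dependence grows, which they attribute to a loss of information in the kernel matrix. Their tail assumption excludes the Fourier features of every Matérn kernel, and it may look like a technical convenience.

This paper asks: *can a τ-mixing process leave exact KRR at its i.i.d. rate and still force KRR-RF to use polynomially more features?*

The answer is yes. The τ-mixing condition tests a process against Lipschitz functions, which detect a wave of frequency $w$ only at strength $1/|w|$. The noise may therefore contain such a wave whose sign persists for $|w|^{1/\gamma}$ steps. Exact KRR damps the wave through its very small kernel eigenvalue. In contrast, once $w$ has been drawn, the RF kernel gives it weight at least $1/M$. We call this effect *resonance*.

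### 1.1. Contributions

For Matérn smoothness $\nu$ in dimension $d$, put
$$\gamma_-=\frac{d+1}{2d},\qquad \gamma_+=\frac1d+\frac1{2\nu}.$$
Up to logarithmic factors, there are three regimes.

- If $\gamma>\gamma_-$ and $\gamma\ge\gamma_+$, one draw with the i.i.d. number of features gives the i.i.d. rate for all processes simultaneously.
- If $\gamma_-<\gamma<\gamma_+$, that number suffices for each process separately, but not for all at once. We find the exact exponent of the number needed when the inputs are independent and the noise is dependent. For $\nu\ge d/2$ we do so with dependent inputs as well.
- If $\gamma<\gamma_-$, the i.i.d. number fails even on a process that is chosen before the features and on which exact KRR has the i.i.d. rate.

In the middle regime, deleting the features of highest frequency removes the loss.

### 1.2. Related Works

**Random Features.** Rudi & Rosasco (2017) give the standard feature counts for independent data, and Wang (2026) extends them to misspecified targets and heavy-tailed noise. Avron et al. (2017) prove lower bounds for spectral approximation and propose a modified, truncated frequency law. Rare large Matérn frequencies also drive a lower bound for RF embeddings of manifolds (arXiv:2612.50511). For independent data and under a Gaussian universality ansatz, Simon et al. (2024) show that more features never hurt at the optimal ridge. We borrow the distinction between "for each" and "for all" guarantees from compressed sensing (Gilbert et al., 2007).

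**Learning with Dependent Data.** The closest works are Blanchard & Zadorozhnyi (2019) for KRR, Sun et al. (2022) for Nyström subsampling, and Wang et al. (2024) for RFs. They prove upper bounds through an effective sample size, which loses a power of $n$ under polynomial τ-mixing. Rates without such a loss are known under other dependence conditions (Ziemann & Tu, 2022; Deb & Mukherjee, 2024). It is classical that correlated noise can imitate signal (Opsomer et al., 2001). We know of no earlier result in which mixing raises the number of features needed to match KRR.

## 2. Preliminaries

We observe $Z_i=(X_i,Y_i)$, $i\le n$, from a stationary process. The input $X_i$ is uniform on $[0,1]^d$, the response satisfies $|Y_i|\le1$, and $f_\rho(x)=\mathbb E[Y_i\mid X_i=x]$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2([0,1]^d)$. For $k\in\mathbb Z^d$, $|k|$ is the maximum norm.

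### 2.1. Kernel Ridge Regression

Fix $\nu>0$ and $s=\nu+d/2$. Let $\mu$ be a symmetric probability distribution on $\mathbb Z^d$ with $\mu_k\asymp(1+|k|)^{-2s}$, and set
$$K(x,x')=\sum_k\mu_k\cos\big(2\pi k^\top(x-x')\big).$$
This covers the periodized Matérn kernels, and $\nu=1/2$ corresponds to the Laplace kernel. The integral operator $L_K$ has effective dimension of order $\lambda^{-\alpha}$, where $\alpha=d/(2s)<1$. The KRR estimator is
$$\widehat f_\lambda=\arg\min_{f\in\mathcal H_K}\ \frac1n\sum_{i=1}^n(f(X_i)-Y_i)^2+\lambda\|f\|_K^2 .$$

**Assumption 2.1 (Regularity condition).** $f_\rho=L_K^rg$ with $\|g\|\le1$, for a fixed $r\in[1/2,1]$.

The usual ridge and the optimal rate for i.i.d. data (Caponnetto & De Vito, 2007) are
$$\lambda_n=n^{-1/(2r+\alpha)},\qquad \varepsilon_n=\lambda_n^{2r}=\lambda_n^{-\alpha}/n.$$

### 2.2. Random Feature Mapping

For $j\le M$, draw $w_j\sim\mu$ and $b_j\sim\mathrm{Uniform}(0,2\pi)$, all independently, and set
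$$\psi_j(x)=\sqrt2\cos(2\pi w_j^\top x+b_j),\qquad K_M(x,x')=\frac1M\sum_{j=1}^M\psi_j(x)\psi_j(x').$$
The estimator $\widehat f_{M,\lambda}$ is KRR with kernel $K_M$. The *pruned* estimator $\widehat f^{\,\mathrm{pr}}_{M,\lambda}$ omits from this sum the terms with $\mu_{w_j}<\lambda$.

## 3. Learning with Dependent Data

**Definition 3.1.** With $\mathcal F_i=\sigma(Z_1,\dots,Z_i)$, let
$$\tau(j)=\sup\big\{\|\mathbb E[g(Z_{i+j})\mid\mathcal F_i]-\mathbb Eg(Z_{i+j})\|_\infty:\ i\ge1,\ g\text{ is 1-Lipschitz}\big\}.$$

Let $\mathcal P$ be the class of processes as in Section 2 that satisfy Assumption 2.1 and $\tau(j)\le j^{-\gamma}$. Let $\mathcal P^\circ\subset\mathcal P$ consist of those whose inputs $X_1,X_2,\dots$ are independent.

Fix $\delta\in(0,1/20)$. The worst-case error over a class $\mathcal Q$ is
$$\mathcal R(\widehat f;\mathcal Q)=\sup_{P\in\mathcal Q}\ \inf\big\{u:P(\|\widehat f-f_\rho\|^2>u)\le\delta\big\}.$$
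The features are held fixed in this definition, so it measures the guarantee of a feature map that is generated once and then reused. Constants may depend on $d,\mu,\gamma,r,\delta$.

All our lower bounds use the following *hidden sign process*. Cut $\mathbb Z$ into blocks of length $T$ with a uniformly random offset. Give each block an independent fair sign, and let $U_i$ be the sign of the block containing $i$. Take i.i.d. uniform inputs independent of $U$. Given $(X,U)$, draw independent $Y_i\in\{-1,1\}$ with mean
$$f(X_i)+U_ih(X_i).$$

**Proposition 3.2.** *Let $f,h$ be continuous and bounded by $1/2$, with $f$ satisfying Assumption 2.1. Suppose that, for some coordinate $l$, the function $H(x)=\int_0^{x_l}h\,dx_l$ vanishes at $x_l=1$ and satisfies $\|H\|_{L^1}\le T^{-\gamma}$. Then the hidden sign process belongs to $\mathcal P^\circ$ and has $f_\rho=f$.*

## 4. Theoretical Analysis

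### 4.1. Main Results

We first identify the cases in which dependence costs nothing.

**Theorem 4.1.** *Let $\gamma>\gamma_-$, $\lambda=\lambda_n$ and $M\ge48\lambda_n^{-1}\log n$. For large $n$:*

1. *$\mathcal R(\widehat f_\lambda;\mathcal P)\le C\varepsilon_n$.*
2. *For each process in $\mathcal P$, $\|\widehat f_{M,\lambda}-f_\rho\|^2\le C\varepsilon_n$ with probability at least $1-\delta$ over the data and the independently drawn features.*
3. *With probability at least $1-\delta$ over the features, $\mathcal R(\widehat f^{\,\mathrm{pr}}_{M,\lambda};\mathcal P)\le C\varepsilon_n$.*

Part 3 can fail without pruning. Define
$$p=\frac1{2\nu\gamma},\qquad B=\min\Big\{1,\frac{M^p}n\Big\},\qquad Q=M^{-2r}+\Big(\frac B{M^2}\Big)^{\frac r{1+r}}.$$
The first term of $Q$ is the approximation error, and the second is the cost of resonance. The largest drawn frequency has order $M^{1/(2\nu)}$, so the noise at that frequency can persist for about $M^p$ steps.

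**Theorem 4.2.** *Let $\gamma>0$, let $n$ be large, and suppose that $Q\ge\varepsilon_n$. With probability at least $1-\delta$ over the features, there is a process $P\in\mathcal P^\circ$ such that*
$$P\Big(\inf_{\lambda>0}\|\widehat f_{M,\lambda}-f_\rho\|^2\ge cQ\Big)\ge\frac1{20}.$$

The infimum is inside the probability. The bound therefore covers cross-validation, and even a ridge chosen with knowledge of $f_\rho$. It is sharp up to logarithms.

**Theorem 4.3.** *Let $\gamma>\gamma_-$, $M\ge\log^4n$ and $M^\alpha\le n/\log^2n$. Take*
$$\lambda=\max\big\{\lambda_n,\ M^{-1}\log^3n,\ (B/M^2)^{1/(2+2r)}\big\}.$$
*For large $n$, with probability at least $1-\delta$ over the features,*
$$\mathcal R(\widehat f_{M,\lambda};\mathcal P^\circ)\le C(\varepsilon_n+Q\log^6n).$$
*The same bound holds over all of $\mathcal P$ if*
$$M^{\alpha(1+\max\{1,p\})}\le n/\log^2n.\tag{1}$$

### 4.2. Sharp Bounds on the Number of Random Features

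Reading a positive number divided by zero as $+\infty$, set
$$M_n^*=n^{\frac q{2r+\alpha}},\qquad q=\max\Big\{1,\ \min\Big\{1+r,\ \frac{2-\alpha}{(2-p)_+}\Big\}\Big\}.$$

**Corollary 4.4.** *Let $\gamma>\gamma_-$. If $M=o(M_n^*)$, then $Q/\varepsilon_n\to\infty$, so by Theorem 4.2 no tuning attains the rate $\varepsilon_n$ over $\mathcal P^\circ$. Conversely, $M=\lceil M_n^*\log^Cn\rceil$ attains this rate over $\mathcal P^\circ$ for a suitable $C$. It does so over all of $\mathcal P$ if $\gamma\ge\gamma_+$ or $\nu\ge d/2$.*

We have $q>1$ exactly when $p>\alpha$, that is, when $\gamma<\gamma_+$. Thus, among $\gamma>\gamma_-$, the value $\gamma_+$ is the exact threshold for both classes. The count $\lambda_n^{-1}$ obtained for $q=1$ is the one for i.i.d. data. At $r=1/2$ it is the count of Rudi & Rosasco (2017).

The process in Theorem 4.2 depends on the draw. By Theorem 4.1, this is unavoidable when $\gamma>\gamma_-$. Below that threshold, no knowledge of the draw is needed.

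**Theorem 4.5.** *Let $0<\gamma<\gamma_-$. There is $\kappa>0$ with the following property. For every sequence $M=o(\lambda_n^{-1-\kappa})$ there are processes $P_n\in\mathcal P^\circ$, depending on $n$ and $M$ but not on the features, under which*
$$\|\widehat f_{\lambda_n}-f_\rho\|^2=O_P(\varepsilon_n),\qquad \varepsilon_n^{-1}\inf_{\lambda>0}\|\widehat f_{M,\lambda}-f_\rho\|^2\to\infty\ \text{ in probability}.$$
*If $\gamma\le(1+r)/(4rs+d)$, one can take $\kappa=r$.*

## 5. Examples

**Example 5.1 (Laplace kernel).** Let $d=1$ and $\nu=r=1/2$. Exact KRR has rate $n^{-2/3}$ over $\mathcal P$ for every $\gamma>1$. Up to logarithms, the number of features with which one draw matches this rate is
$$n^{2/3}\quad(\gamma\ge2),\qquad n^{\gamma/(2\gamma-1)}\quad(1<\gamma<2).$$
The exponent tends to one as $\gamma\downarrow1$, although the rate of KRR does not change.

**Example 5.2 (More features can hurt).** Let $\gamma>\gamma_-$ and $p>2$. At $M=n^{1/(p+2r)}$, condition (1) holds, and the worst-case error over $\mathcal P$ is $n^{-2r/(p+2r)}$ up to logarithms. At the larger value $M=n^{1/p}$, it is at least of order $n^{-2r/(p+pr)}$ under every tuning. This is polynomially worse.

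**Example 5.3 (More features than observations).** Let $d=1$, $\nu=3/2$, $r=1/2$ and $\gamma\le3/10$. By Theorem 4.5, $o(n^{6/5})$ features do not suffice to match KRR on every process, even when the process is chosen first. For i.i.d. data, $O(n^{4/5}\log n)$ features suffice.

## 6. Discussions and Conclusion

### 6.1. Comparison to Wang et al. (2024)

Under polynomial mixing, their theorem gives the rate $n^{-4\gamma r/(4\gamma r+2\gamma\alpha+2r+1)}$, with a feature count that shrinks as $\gamma$ decreases. Our results do not contradict it, because here the squared gradient of a feature has tail $t^{-\nu}$, which violates their Assumption 4.1.

We show what happens without that assumption. For $\gamma>\gamma_-$, the faster rate $\varepsilon_n$ is attainable for every $\nu$. A single draw of the i.i.d. size attains it uniformly exactly when $\nu\ge d/(2d\gamma-2)$. For heavier tails, stronger dependence requires more features.

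### 6.2. Conclusion and Future Work

A feature map that is adequate for independent data can be inadequate for dependent data with the same marginal law. Our analysis is limited to periodic kernels, uniform inputs and a fixed confidence level. It leaves open the boundary case $\gamma=\gamma_-$, the best $\kappa$ in Theorem 4.5, and the exact error over $\mathcal P$ when (1) fails.

# Appendix

Section A reduces the estimation error to Fourier coefficients. Section B bounds these coefficients and describes a typical draw of features. Section C proves the main results, and Section D states three quoted facts.

## A. Operators and Error Decomposition

Let $E_k=E_{-k}$ be the span of $\cos(2\pi k^\top x)$ and $\sin(2\pi k^\top x)$. Put
$$\Lambda=\{\pm w_j:j\le M\},\qquad N_k=\#\{j:w_j=\pm k\}.$$
Let $K'$ be $K$, $K_M$ or the pruned kernel. Write $L$ for its integral operator and $\widehat f$ for the corresponding estimator. In all three cases $L$ leaves every $E_k$ invariant. Define
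$$A=L(L+\lambda)^{-1},\qquad a_k=\|A|_{E_k}\|,\qquad f_\lambda=Af_\rho,\qquad \beta_k=\min\{1,\mu_k/\lambda\}.$$
For $K$ and for the pruned kernel, $a_k\le\beta_k$. For $K_M$, whose operator we denote by $L_M$,
$$a_k\le\min\{1,2N_k/(M\lambda)\}.\tag{2}$$

Let $\rho$ be the law of $Z_1$, and let $\rho_n$ be the empirical measure. For $\iota\in\{0,1\}$, set
$$\xi_k^{\iota}=\int y^\iota e^{-2\pi ik^\top x}\,d(\rho_n-\rho),\qquad \zeta_k=\int(y-f_\lambda(x))e^{-2\pi ik^\top x}\,d(\rho_n-\rho).$$
Since $A$ is a contraction on each $E_k$, we have $\|f_\lambda\|_\infty\le\|f_\lambda\|_K\le\|f_\rho\|_K\le1$. In particular, the Fourier coefficients $c_l$ of $f_\lambda$ satisfy $\sum_l|c_l|^2/\mu_l\le1$. As $\zeta_k=\xi^1_k-\sum_lc_l\xi^0_{k-l}$, the Cauchy–Schwarz inequality gives
$$|\zeta_k|^2\le2|\xi_k^1|^2+2\sum_l\mu_l|\xi^0_{k-l}|^2.\tag{3}$$
For $K_M$, the sum may be restricted to $l\in\Lambda$.

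**Lemma A.1.** *If $\sum_{k,l}a_ka_l|\xi^0_{k-l}|^2\le1/4$, then $\|\widehat f-f_\lambda\|^2\le4\sum_ka_k|\zeta_k|^2$. This holds for any sample and any reference law $\rho$ on $[0,1]^d\times[-1,1]$ with uniform input marginal.*

*Proof.* Let $D=\widehat f-f_\lambda$ have Fourier coefficients $D_k$, and put $S=\|D\|^2+\lambda\|D\|_{K'}^2$. Then $S=\|A^{-1/2}D\|^2\ge\sum_{a_k>0}|D_k|^2/a_k$. Subtracting the population normal equation from the empirical one gives
$$S+\sum_{k,l}D_l\overline{D_k}\,\xi^0_{k-l}=\sum_k\zeta_k\overline{D_k}.$$
By Cauchy–Schwarz, the left side is at least $S/2$ and the right side is at most $(S\sum_ka_k|\zeta_k|^2)^{1/2}$. ∎

For $K_M$ we need a two-sided estimate. Let $E_\Lambda=\sum_{k\in\Lambda}E_k$, which has dimension $|\Lambda|$. Define an operator $\Delta$ on this space by $\langle\Delta u,v\rangle=\int uv\,d(\rho_n-\rho)$. Let $\mathcal G$ be the event $\|\Delta\|\le1/2$, which does not depend on $\lambda$.

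**Lemma A.2.** *On $\mathcal G$, for every $\lambda>0$,*
$$\|\widehat f_{M,\lambda}-f_\lambda\|^2\le4\sum_{k\in\Lambda}a_k^2|\zeta_k|^2.\tag{4}$$
*For $f\in E_\Lambda$, define $\eta\in E_\Lambda$ by $\langle\eta,v\rangle=\int(y-f(x))v(x)\,d\rho_n$. On $\mathcal G$, for every $\lambda>0$,*
$$\|\widehat f_{M,\lambda}-f\|\ge\tfrac23\|A\eta-(I-A)f\|.\tag{5}$$
*If the inputs are independent and $|\Lambda|\lesssim n/\log^2n$, then $P(\mathcal G)\to1$ uniformly.*

*Proof.* Define $\widehat y\in E_\Lambda$ by $\langle\widehat y,v\rangle=\int yv\,d\rho_n$. The normal equation $\lambda\widehat f=L_M(\widehat y-(I+\Delta)\widehat f)$ is equivalent to $(I+A\Delta)\widehat f=A\widehat y$. With $\zeta=\sum_{k\in\Lambda}\zeta_ke^{2\pi ik^\top x}$, it follows that
$$(I+A\Delta)(\widehat f-f_\lambda)=A\zeta,\qquad (I+A\Delta)(\widehat f-f)=A\eta-(I-A)f.$$
Both inequalities now follow from $\|A\Delta\|\le1/2$.

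For independent inputs, $I+\Delta$ has mean $I$ and is a sum of $n$ independent positive rank-one operators of norm $|\Lambda|/n$. Lemma D.1 gives the last claim. ∎

## B. Technical Lemmas

The first lemma limits how many Fourier coefficients a small transport can change. It is in the spirit of the Sobolev–Kantorovich inequalities of Cinti & Otto (2016) and Ledoux (2015). Hong et al. (2023) give other Fourier bounds for Wasserstein distances.

**Lemma B.1.** *Let $\rho,\rho'$ be laws on $[0,1]^d\times[-1,1]$ with $W_1(\rho,\rho')\le t$, where $\rho$ has uniform input marginal. For $\iota\in\{0,1\}$ and $m\ge1$,*
$$\sum_{|k|\le m}\Big|\int y^\iota e^{-2\pi ik^\top x}\,d(\rho'-\rho)\Big|^{d+1}\lesssim(mt)^d.$$

*Proof.* We may assume that $m$ is an integer. Let $\Phi$ be the tensor de la Vallée Poussin kernel whose Fourier coefficients equal one for $|k|\le m$. It satisfies $\|\nabla\Phi\|_{L^1}\lesssim m$. Its envelope $\Phi^*(x)=\sup_{|u|\le1/m}|\Phi(x+u)|$ satisfies $\|\Phi^*\|_{L^1}\lesssim1$. Put
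$$g(z)=\int y^\iota\Phi(z-x)\,d(\rho'-\rho)(x,y).$$

*Step 1.* If $|\varphi|\le1$, then $(x,y)\mapsto y^\iota(\Phi*\varphi)(x)$ is $Cm$-Lipschitz. By duality, $\|g\|_{L^1}\lesssim mt$.

*Step 2.* Partition the cube into cells $I$ of side $1/m$, and let $p_I$ be the input mass of $I$ under $\rho'$. Call $I$ heavy if $p_I\ge2(3/m)^d$. Couple the two input marginals so that $\mathbb E\|X-X'\|_2\le t$, with $X$ uniform.

For a heavy cell, the neighborhood of radius $\frac13(p_I/2)^{1/d}$ has volume at most $p_I/2$. So with probability at least $p_I/2$, the point $X'$ lies in $I$ while $X$ lies outside this neighborhood. Summing over the heavy cells gives
$$\sum_{I\text{ heavy}}p_I^{1+1/d}\lesssim t.$$

*Step 3.* We have $|g|\le C+G$, where $G=\Phi^**\sum_{I\text{ heavy}}m^dp_I\mathbf 1_I$. Young's inequality and Step 2 give
$$\int G^{1+1/d}\lesssim m\sum_{I\text{ heavy}}p_I^{1+1/d}\lesssim mt.$$
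Separating the cases $|g|\le2C$ and $|g|>2C$ shows that $|g|^{1+1/d}\lesssim|g|+G^{1+1/d}$. Hence $\int|g|^{1+1/d}\lesssim mt$. The Hausdorff–Young inequality, with conjugate exponents $1+1/d$ and $d+1$, completes the proof. ∎

For nonnegative weights $u=(u_k)$, write
$$\mathcal V(u)=\sum_ku_k\,\mathbb E\big(|\xi_k^0|^2+|\xi_k^1|^2\big).$$

**Lemma B.2.** *Let $\gamma>\gamma_-$ and $\theta=1/(d\gamma)<1$. Suppose that $0\le u\le1$ is supported in $\{|k|\le m\}$, where $m\ge1$, and that $\sum_ku_k\le J$. Then, uniformly over $\mathcal P$,*
$$\mathcal V(u)\lesssim J^{1-\theta}m^{1/\gamma}/n.$$

*Proof.* We may assume $J\le(2m+1)^d$, so that $\ell:=(m/J^{1/d})^{1/\gamma}\gtrsim1$. Fix $\iota$, and let $\Xi_i$ be the centered version of the vector $(\sqrt{u_k}\,Y_i^\iota e^{-2\pi ik^\top X_i})_k$. Then $\|\Xi_i\|^2\le4J$.

Testing on a countable dense family of Lipschitz functions shows that, almost surely, the law of $Z_{i+l}$ given $\mathcal F_i$ is within $l^{-\gamma}$ of $\rho$ in $W_1$. Hölder's inequality and Lemma B.1 then yield
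$$\|\mathbb E[\Xi_{i+l}\mid\mathcal F_i]\|^2\lesssim J^{\frac{d-1}{d+1}}(ml^{-\gamma})^{\frac{2d}{d+1}}=J(\ell/l)^{\gamma/\gamma_-}.$$

We now use a dyadic form of the decomposition of McLeish (1975). Let $l_0=0$ and $l_j=2^{j-1}$ for $j\ge1$, and take $\mathcal F_i$ trivial for $i\le0$. Then $\Xi_i=\sum_{j\ge0}D_{ij}$, where
$$D_{ij}=\mathbb E[\Xi_i\mid\mathcal F_{i-l_j}]-\mathbb E[\Xi_i\mid\mathcal F_{i-l_{j+1}}].$$
The variables $D_{ij}$ and $D_{i'j}$ are orthogonal when $|i-i'|\ge2^j$. Therefore
$$\mathbb E\Big\|\sum_{i\le n}D_{ij}\Big\|^2\lesssim n2^jJ\min\{1,(\ell/2^j)^{\gamma/\gamma_-}\}.$$
Since $\gamma>\gamma_-$, the square roots of these bounds sum over $j$ to $O(\sqrt{nJ\ell})$. Thus $\mathcal V(u)\lesssim J\ell/n$. ∎

In particular, $\mathcal V(\mathbf 1_{|k|\le m})\lesssim m^d/n$. For $\lambda\le1$ we have $\beta_k\lesssim\sum_{j\ge0}2^{-2sj}\mathbf 1\{|k|\le2^j\lambda^{-1/(2s)}\}$, where $2s>d$. Also, in the convolution sum at $k$, one of the two arguments has norm at least $|k|/2$. This gives $\mu*\mu\lesssim\mu$, hence $\beta*\mu\lesssim\beta$, and likewise $\beta*\beta\lesssim\lambda^{-\alpha}\beta$. Consequently, for $\gamma>\gamma_-$,
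$$\mathcal V(\beta)+\mathcal V(\beta*\mu)\lesssim\lambda^{-\alpha}/n,\qquad \mathcal V(\beta*\beta)\lesssim\lambda^{-2\alpha}/n.\tag{6}$$

**Lemma B.3.** *The features have the following properties.*

*(a) With probability at least $1-\delta/4$, $\#\{j:|w_j|\ge m\}\le CMm^{-2\nu}$ for all $m>0$. On this event, $|\Lambda|\lesssim M^\alpha$ and $\max_j|w_j|\lesssim M^{1/(2\nu)}$.*

*(b) For large $M$, $\max_j|w_j|\ge cM^{1/(2\nu)}$ with probability at least $1-\delta/4$.*

*(c) Let $M\le n^{1/\alpha}$. On the event in (a), outside a set of probability $o(1)$, we have $N_k\lesssim M\mu_k+\log n$ for all $k$.*

*(d) Let $\lambda\ge1/n$ and $M\lambda\ge48\log n$. With probability at least $1-4/n$, $\|f_\lambda-f_\rho\|\le2\lambda^r$ for all $f_\rho$ satisfying Assumption 2.1, with or without pruning.*

*Proof.* We have $P(|w_1|\ge m)\asymp m^{-2\nu}$ for $m\ge1$. This gives (b), and together with Lemma D.2 it gives the first claim of (a). Splitting $\Lambda$ at $m_0=M^{1/(2s)}$ gives $|\Lambda|\lesssim m_0^d+Mm_0^{-2\nu}=2M^\alpha$. The bound on the maximum holds because a count smaller than one is zero.

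For (c), apply the binomial bound $P(N_k\ge6\mathbb EN_k+x)\le2^{-x}$ with $x=C\log n$. Take a union bound over the polynomially many $k$ with $|k|\lesssim M^{1/(2\nu)}$.

For (d), at most $n$ frequencies have $\mu_k\ge\lambda$. By Lemma D.1, each of them satisfies $L_M\succeq\mu_k/2$ on $E_k$, except with probability $4e^{-M\lambda/24}\le4n^{-2}$. Pruning does not change these blocks. On them, $\mu_k^r\|(I-A)|_{E_k}\|\le2\lambda\mu_k^{r-1}\le2\lambda^r$. On all other blocks, $\mu_k^r\le\lambda^r$. ∎

**Lemma B.4.** *Let $\gamma>\gamma_-$ and $M\le n^{1/\alpha}$. On the event of Lemma B.3(a), uniformly over $\mathcal P$,*
$$\mathcal V(\mathbf 1_\Lambda)+\mathcal V\big(\mathbf 1_\Lambda*(\mu\mathbf 1_\Lambda)\big)\lesssim(M^\alpha+M^p)\frac{\log n}n,$$
$$\mathcal V(\mathbf 1_\Lambda*\mathbf 1_\Lambda)\lesssim\big(M^{2\alpha}+M^{\alpha(1+p)}\big)\frac{\log n}n.$$

*Proof.* All three weights vanish beyond a radius $m_1\asymp M^{1/(2\nu)}$. Split their support into the ball of radius $m_0=M^{1/(2s)}$ and $O(\log n)$ dyadic shells $m<|k|\le2m$ with $m_0\le m\le m_1$.

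The first two weights are at most one. Their mass on $\{|k|>m\}$ is at most
$$\#\{k\in\Lambda:|k|\ge m/2\}+|\Lambda|\,\mu(\{|k|\ge m/2\})\lesssim Mm^{-2\nu}.$$
By Lemma B.2, the ball contributes $O(M^\alpha/n)$ and a shell contributes $O((Mm^{-2\nu})^{1-\theta}m^{1/\gamma}/n)$. The latter is a power of $m$, so it is largest at an endpoint. Its orders at $m_0$ and $m_1$ are $M^\alpha/n$ and $M^p/n$.

The third weight is at most $|\Lambda|$, so the ball contributes $O(M^{2\alpha}/n)$. On a shell, its maximum is $O(Mm^{-2\nu})$ and its mass is $O(M^\alpha\cdot Mm^{-2\nu})$. After dividing the weight by $CMm^{-2\nu}$, Lemma B.2 bounds the contribution of the shell by a multiple of
$$Mm^{-2\nu}\,M^{\alpha(1-\theta)}\,m^{1/\gamma}/n.$$
The endpoint orders are $M^{2\alpha}/n$ and $M^{\alpha(1-\theta)+p}/n$. Finally, $\alpha\theta=p(1-\alpha)$, so the last exponent equals $\alpha(1+p)$. ∎

## C. Proofs of the Main Results

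### C.1. The hidden sign process

*Proof of Proposition 3.2.* The random offset makes the process stationary, and averaging over $U_i$ gives $f_\rho=f$. For a 1-Lipschitz $g$, the function $G(x)=(g(x,1)-g(x,-1))/2$ is 1-Lipschitz, and
$$\mathbb E[g(Z_{i+j})\mid\mathcal F_i]-\mathbb Eg(Z_{i+j})=\mathbb E[U_{i+j}\mid\mathcal F_i]\int Gh.$$
This vanishes for $j\ge T$. For $j<T$, integration by parts bounds its absolute value by $\|H\|_{L^1}\le T^{-\gamma}\le j^{-\gamma}$. ∎

Write $\bar U=n^{-1}\sum_{i\le n}U_i$. Given $U$, the observations are independent. Hence the vector $\eta$ of Lemma A.2 satisfies
$$\mathbb E\big[\langle\eta-\bar Uh,v\rangle^2\mid U\big]\le4\|v\|^2/n\qquad(v\in E_\Lambda).\tag{7}$$

### C.2. Proof of Theorem 4.1

In parts 1 and 3 we have $a\le\beta$. By (3) and (6),
$$\mathbb E\sum_{k,l}a_ka_l|\xi^0_{k-l}|^2\lesssim\frac{\lambda_n^{-2\alpha}}n\to0,\qquad \mathbb E\sum_ka_k|\zeta_k|^2\lesssim\varepsilon_n.\tag{8}$$
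Lemma A.1 and Markov's inequality then bound $\|\widehat f-f_\lambda\|^2$ by $C\varepsilon_n$ with probability at least $1-\delta/2$. The bias is at most $\lambda_n^r$ for exact KRR, and Lemma B.3(d) controls it for RFs.

For part 2, we verify (8) with the expectation also taken over the features. By (2), $\mathbb Ea_k\lesssim\beta_k$. For $l\ne\pm k$, we have $\mathbb EN_kN_l\le\mathbb EN_k\,\mathbb EN_l$, so (2) also gives $\mathbb Ea_ka_l\lesssim\beta_k\beta_l$. The terms with $l=k$ vanish because $\xi_0^0=0$. The terms with $l=-k$ contribute $O(\mathcal V(\beta))$ because $\beta_k\lesssim\beta_{2k}$. The variables $\xi_k^\iota$ are independent of the features, so (8) follows as before. ∎

### C.3. Proof of Theorem 4.2

Work on the event of Lemma B.3(a), and also on that of (b) when $M$ is large.

*Step 1: a poorly represented frequency.* For every $t\in(0,1]$ there is $k\ne0$ with
$$\mu_k\ge ct,\qquad N_k\le Mt/2.$$
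Indeed, for an integer $m$, the shell $m\le|k|<2m$ contains at least $m^d$ frequencies, and their counts sum to $O(Mm^{-2\nu})$. One of them has $N_k\lesssim Mm^{-2s}$, so it suffices to take $m=\lceil C't^{-1/(2s)}\rceil$.

We use the target $f=c_1t^re$, where $e$ is a unit vector of $E_k$. For small $c_1$, it satisfies Assumption 2.1 and $|f|\le1/2$. If $k\notin\Lambda$, every RF estimator is orthogonal to $f$ and has squared error at least $c_1^2t^{2r}$.

The choice $t=1/M$ forces $k\notin\Lambda$. With $h=0$, this proves the lower bound $cM^{-2r}$, even for i.i.d. data.

*Step 2: the resonant process.* Now let $t=(B/M^2)^{1/(2+2r)}$, so that $Q=M^{-2r}+t^{2r}$. By Step 1, we may assume that $t>1/M$ and that the frequency $k$ chosen for this $t$ belongs to $\Lambda$.

The inequality $t>1/M$ gives $M^{p+2r}\ge n$, so $M\to\infty$ and $nB\to\infty$. Moreover, $\varepsilon_n\le2t^{2r}\le2M^{-2r/(1+r)}$. Hence $|\Lambda|\lesssim n^{\alpha(1+r)/(2r+\alpha)}$. This exponent is smaller than one, so $P(\mathcal G)\to1$.

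Let $w$ be a drawn frequency of maximal norm. Choose a unit eigenvector $e_*\in E_w$ of $L_M$ with eigenvalue at least $1/M$. Choose $e\in E_k$ to be a unit eigenvector orthogonal to $e_*$, which is possible even if $k=\pm w$. Its eigenvalue is at most $N_k/M\le t$. Take
$$h=e_*/4,\qquad T=\lfloor|w|^{1/\gamma}\rfloor\gtrsim M^p.$$
Integrating in a coordinate with $|w_l|=|w|$ gives $\|H\|_\infty\le1/|w|$. So Proposition 3.2 applies.

*Step 3: no ridge works.* Given the offset, $\bar U$ is a weighted average of at most $n/T+2$ independent signs. Its second moment is at least $(n/T+2)^{-1}\gtrsim B$. Its fourth moment is at most three times the square of its second moment. By the Paley–Zygmund inequality, $|\bar U|\ge c\sqrt B$ with probability at least $1/12$.

Both $t^r$ and $\sqrt B$ are of larger order than $n^{-1/2}$. By (7), with probability at least $1/12-o(1)$, the event $\mathcal G$ holds together with
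$$|\langle\eta,e\rangle|\le c_1t^r/4,\qquad |\langle\eta,e_*\rangle|\ge c'\sqrt B.$$
On this event we apply (5) in two cases.

- If $\lambda\ge t$, the eigenvalue of $A$ at $e$ is at most $1/2$. The component of $A\eta-(I-A)f$ along $e$ then has size at least $c_1t^r/4$.
- If $\lambda<t$, the eigenvalue of $A$ at $e_*$ is at least $1/(1+M\lambda)\ge1/(2Mt)$. The component along $e_*$ then has size at least $c'\sqrt B/(2Mt)=c't^r/2$.

In both cases the squared error is at least a constant multiple of $t^{2r}\ge Q/2$. ∎

### C.4. Proofs of Theorem 4.3 and Corollary 4.4

*Proof of Theorem 4.3.* Fix features satisfying Lemma B.3(a), (c) and (d). Over $\mathcal P^\circ$, Lemma A.2 gives $P(\mathcal G)\to1$ uniformly. Under (1) the same holds over $\mathcal P$, because Lemma B.4 gives
$$\mathbb E\|\Delta\|_{\mathrm{HS}}^2=\sum_{k,l\in\Lambda}\mathbb E|\xi^0_{k-l}|^2\le\mathcal V(\mathbf 1_\Lambda*\mathbf 1_\Lambda)\lesssim1/\log n.$$

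By (2) and Lemma B.3(c), $a_k^2\lesssim\beta_k+(M\lambda)^{-2}\log^2n$. On $\mathcal G$, inequality (4) therefore yields
$$\|\widehat f_{M,\lambda}-f_\lambda\|^2\lesssim\sum_k\beta_k|\zeta_k|^2+\frac{\log^2n}{(M\lambda)^2}\sum_{k\in\Lambda}|\zeta_k|^2.$$
By (3) and (6), the first sum has mean $O(\lambda^{-\alpha}/n)$. By (3) and Lemma B.4, the second has mean $O((M^\alpha+M^p)\log n/n)$.

The second sum is also bounded by a constant on $\mathcal G$. Indeed, $|y-f_\lambda(x)|\le2$, so every unit vector $v\in E_\Lambda$ satisfies $|\langle\zeta,v\rangle|\le2\sqrt{3/2}+2$.

Apply Markov's inequality and add the bias. With probability at least $1-\delta$,
$$\|\widehat f_{M,\lambda}-f_\rho\|^2\lesssim\lambda^{2r}+\frac{\lambda^{-\alpha}}n+\frac{\log^3n}{(M\lambda)^2}\Big(\frac{M^\alpha}n+B\Big).$$
Since $M\lambda\ge\log^3n$ and $\alpha<1$, the term containing $M^\alpha$ is at most $\lambda^{-\alpha}/n\le\varepsilon_n$. The choice of $\lambda$ gives $B/(M\lambda)^2\le Q$ and $\lambda^{2r}\le\varepsilon_n+Q\log^6n$. ∎

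*Proof of Corollary 4.4.* Substituting $n=\lambda_n^{-2r-\alpha}$ gives
$$\frac Q{\varepsilon_n}=(M\lambda_n)^{-2r}+\min\big\{(M\lambda_n^{1+r})^{-2},\ M^{p-2}\lambda_n^{\alpha-2}\big\}^{\frac r{1+r}}.$$
This diverges when $M=o(\lambda_n^{-q})$. It is $O(\log^{-6}n)$ when $M=\lceil\lambda_n^{-q}\log^Cn\rceil$ and $C$ is large. For this $M$, Theorem 4.3 applies because $\alpha q\le\alpha(1+r)<2r+\alpha$.

It remains to check (1). In both stated cases $p<1$, so it suffices to show $2\alpha q<2r+\alpha$. If $\gamma\ge\gamma_+$, this holds because $q=1$. If $\nu\ge d/2$, then $\alpha\le1/2$ and $q<2-\alpha$. Hence $2\alpha q<2\alpha(2-\alpha)\le1+\alpha\le2r+\alpha$. ∎

### C.5. Proof of Theorem 4.5

Write $\lambda=\lambda_n$, and let $\lambda'$ denote the ridge used by KRR-RF. If $\gamma\le(1+r)/(4rs+d)$, take $\kappa=r$ (Case 1). Otherwise (Case 2), take $\kappa>0$ so small that
$$2\alpha+3\kappa<\min\{2r+\alpha,\ 2\alpha\gamma_-/\gamma\}.\tag{9}$$
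Since $2s>1$, we can choose $R\to\infty$ with $R\le\log n$ so slowly that
$$(R^5M\lambda^{1+\kappa})^{1-1/(2s)}R^\gamma\to0.$$
Fix $k$ with $\mu_k\asymp R\lambda$, and let $f=c(R\lambda)^r\cos(2\pi k^\top x)$. For small $c$, this target satisfies Assumption 2.1, and $\|f\|^2\gtrsim R\varepsilon_n$.

If $M\le1/(R^2\lambda)$, take $h=0$. Then $P(k\in\Lambda)\lesssim1/R$, which proves the claim for KRR-RF, and Step 2 below covers KRR. From now on assume $M>1/(R^2\lambda)$.

*Step 1: the noise.* Let $m$ be an integer with $m^{2s}\asymp R^5M$, so that $R^3\lesssim\lambda m^{2s}=o(\lambda^{-\kappa})$. Put
$$\sigma=\lambda^{1+r}m^{2s},\qquad \Gamma=\mathbb Z^d\cap\big([m,2m)\times[0,m)^{d-1}\big).$$
We construct $h$ and $T$ that satisfy Proposition 3.2 and
$$\bar Uh=\vartheta\,\sigma m^{-d/2}\sum_{l\in\Gamma}\pm\cos(2\pi l^\top x),\qquad |\vartheta|+|\vartheta|^{-1}=O_P(1).\tag{10}$$
For signs $\epsilon_0,\dots,\epsilon_{m-1}$, let $F(x)=\sum_{j<m}\epsilon_je^{2\pi ijx}$, and let $F^*(x)$ be the largest modulus of its partial sums. We take
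$$h(x)=h_0\,\mathrm{Re}\Big[e^{2\pi imx_1}\prod_{l=1}^dF(x_l)\Big].$$
This function integrates to zero in $x_1$. Summation by parts gives
$$|H(x)|\lesssim\frac{h_0}m\big(F^*(x_1)+F^*(0)\big)\prod_{l\ge2}F^*(x_l).$$

In Case 1, use the signs of Lemma D.3, with $h_0=\sigma m^{-d/2}$ and $T=\lceil Rn\rceil$. Then $\|h\|_\infty\lesssim\sigma\to0$, and
$$\|H\|_{L^1}\lesssim\sigma/m=\sigma^{1-1/(2s)}n^{-(1+r)/(4rs+d)}=o(T^{-\gamma}).$$
With probability at least $1-1/R$, the sample lies in one block, and then $|\bar U|=1$. This gives (10).

In Case 2, use $\epsilon_j=(-1)^j$, with $h_0=m^{-d}/2$ and $T=\lceil n\sigma^2m^d\rceil$. Then $|h|\le1/2$ and $F^*(x)\lesssim\min\{m,|x-\frac12|^{-1}\}$. Thus
$$\|H\|_{L^1}\lesssim m^{-d-1}\log^dm\lesssim\lambda^{2\alpha\gamma_-}\log^dn,\qquad T\asymp\lambda^{-2\alpha}(\lambda m^{2s})^{2+\alpha}\lesssim\lambda^{-2\alpha-3\kappa}.$$
By (9), $\|H\|_{L^1}=o(T^{-\gamma})$ and $T=o(n)$. The central limit theorem shows that $\sqrt{n/T}\,\bar U$ is asymptotically standard normal, which gives (10).

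*Step 2: exact KRR.* Condition on $U$. Apply Lemma A.1, taking as reference law the average of the conditional laws of $Z_1,\dots,Z_n$. Its regression function is $f+\bar Uh$. Conditional independence gives $\mathbb E[|\xi_l^0|^2\mid U]\le1/n$ and $\mathbb E[|\zeta_l|^2\mid U]\le4/n$.

Since $\sum_la_l\lesssim\lambda^{-\alpha}$, the bounds (8) hold. Hence $\|\widehat f_\lambda-A(f+\bar Uh)\|=O_P(\lambda^r)$. Finally, $\|Af-f\|\le\lambda^r$, and (10) gives
$$\|A\bar Uh\|\lesssim|\vartheta|\,\sigma m^{-2s}/\lambda=|\vartheta|\lambda^r.$$

*Step 3: KRR-RF.* We have $|\Lambda|=O_P(M^\alpha)$ and $M=o(\lambda^{-1-r})$, so $P(\mathcal G)\to1$. If $k\notin\Lambda$, the squared error is at least $\|f\|^2$. Otherwise (5) applies, and we bound its right side.

By Markov's inequality, $N_k/M\le R^2\lambda$ with probability tending to one. Then $A\preceq1/2$ on $E_k$ for all $\lambda'\ge R^2\lambda$. Also $h\perp E_k$, because $\mu_km^{2s}\to\infty$. By (7), the projection of $\eta$ onto $E_k$ is $O_P(n^{-1/2})$. So for all these $\lambda'$, the squared error is at least $c\|f\|^2\gtrsim R\varepsilon_n$.

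For $\lambda'<R^2\lambda$, consider
$$S=\{j:w_j\in\Gamma,\ N_{w_j}=1\}.$$
The number of $j$ with $w_j\in\Gamma$ is binomial, with mean of order $m^d/R^5\to\infty$. The expected number of those with $N_{w_j}>1$ is smaller by a factor $O(Mm^{-2s})=O(R^{-5})$. Hence $|S|\asymp m^d/R^5$ with probability tending to one.

The functions $\psi_j$, $j\in S$, are orthonormal and orthogonal to $f$. They are eigenfunctions of $A$ with eigenvalue $1/(1+M\lambda')\ge1/(2MR^2\lambda)$. The phases are independent of the frequencies, so (10) and the law of large numbers give, with probability tending to one,
$$\sum_{j\in S}\langle\bar Uh,\psi_j\rangle^2=\frac{\vartheta^2\sigma^2}{2m^d}\sum_{j\in S}\cos^2b_j\gtrsim\frac{\vartheta^2\sigma^2}{R^5}.$$
By (7), $\sum_{j\in S}\langle\eta-\bar Uh,\psi_j\rangle^2=O_P(m^d/(R^5n))$. This is negligible, because $m^d/(n\sigma^2)=(\lambda m^{2s})^{\alpha-2}\to0$.

Therefore, with probability tending to one, simultaneously for all $\lambda'<R^2\lambda$,
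$$\|\widehat f_{M,\lambda'}-f\|^2\gtrsim\frac{\vartheta^2\sigma^2}{R^5(MR^2\lambda)^2}\asymp\vartheta^2R\,\varepsilon_n.$$
Since $R\to\infty$ and $|\vartheta|^{-1}=O_P(1)$, the theorem follows. ∎

## D. Auxiliary Lemmas

**Lemma D.1 (Matrix Chernoff bound; Tropp, 2012, Theorem 1.1).** *Let $S$ be a sum of independent positive semidefinite $D\times D$ matrices, each of norm at most $b$, and suppose that $\mathbb ES=aI$. Then $P(\|S-aI\|>a/2)\le2De^{-a/(12b)}$.*

**Lemma D.2 (Daniels, 1945).** *The empirical distribution function $F_M$ of $M$ independent uniform variables on $[0,1]$ satisfies $P(\sup_{0<u\le1}F_M(u)/u\ge x)=1/x$ for $x\ge1$.*

**Lemma D.3 (Rudin–Shapiro signs; Rudin, 1959).** *There are signs $\epsilon_0,\epsilon_1,\dots$ and an absolute constant $C$ such that $|\sum_{j<N}\epsilon_je^{2\pi ijx}|\le C\sqrt N$ for all $N\ge1$ and all real $x$.*
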